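# The price of best-basis search in testing for white noise of unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test whether $N$ observations are Gaussian white noise of unknown variance, against a signal with at most $k$ non-zero coefficients in some basis of a tree-structured library. Let $k=\epsilon N$, with $\epsilon$ fixed and below an absolute constant. For a single given basis, the smallest detectable energy is known to be of order $N^{3/4}$. We prove that it is of exact order $N^{7/8}$ for every tree library whose levels decorrelate geometrically. This includes the wavelet packets of every finite orthonormal filter with at least two taps. For the Haar–Walsh library and $k=N/(\log N)^\beta$, the exponent is $3/4$, $5/6$ or $7/8$ according as $\beta>1$, $1/2<\beta<1$ or $0<\beta<1/2$. For $k=N^a$ with $0<a<1$, no tree library changes the exponent. The upper bounds are attained by explicit polynomial statistics. The lower bounds come from random signals that the library compresses well, but whose moments agree with those of white noise up to order five or seven.

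*AMS 2020 subject classification.* Primary: 62G10. Secondary: 62C20, 42C40.

*Key words and phrases:* best basis, minimax testing, moment matching, unknown variance, wavelet packets.

## 1 Introduction

### 1.1 Outline

Antoniadis, Gijbels and Grégoire (1997) proposed a test for pure white noise based on compression. It applies the minimum description length criterion of Saito (1994) to the wavelet coefficients, and rejects if any coefficient is retained. The test does not need the noise variance.

Saito's denoising method also searches a library of bases, in the manner of Coifman and Wickerhauser (1992). In their Section 5, Antoniadis, Gijbels and Grégoire warn against this search in testing, because noise alone can make a basis look good. They also note that a fixed basis restricts the alternatives that can be detected. This leaves a basic question: must every test pay for the search, and if so, how much?

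For estimation the price is at most logarithmic; see Donoho and Johnstone (1994), and also Krim, Tucker, Mallat and Donoho (1999). For testing with known variance, the chi-squared test detects every signal whose energy is a large multiple of $N^{1/2}$. This is optimal even in one basis once $k\ge N^{1/2}$ (Baraud, 2002), so the search is then free. Sparse detection with non-orthogonal regressors has been studied by Ingster, Tsybakov and Verzelen (2010) and Arias-Castro, Candès and Plan (2011), mainly for random or weakly correlated designs.

The closest earlier work is that of Carpentier and Verzelen (2019). For one basis and unknown variance, they showed that the detectable energy is of order $k^{1/2}N^{1/4}$ when $N^{1/2}\le k\le cN$. The first informative moment in their problem is the fourth. We know of no corresponding result for a library.

Our main result is that the search can cost a power of $N$. For $k=\epsilon N$, with $\epsilon$ small and fixed, the smallest detectable energies have the following orders. The last entry is new.

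| | variance known | variance unknown |
|---|---|---|
| one basis | $N^{1/2}$ | $N^{3/4}$ |
| wavelet packet library | $N^{1/2}$ | $N^{7/8}$ |

At a small root mean square signal to noise ratio $r$, the sample size needed thus rises from order $r^{-8}$ to order $r^{-16}$. For the Haar–Walsh library we also locate the onset of this loss, and find an intermediate phase with exponent $5/6$.

The reason for the exponent $7/8$ is as follows. A signal that is sparse at a randomly chosen level of the tree has large fourth and sixth cumulants at that level. Averaged over many levels, these cumulants become small enough to be cancelled exactly. At order eight the square of the fourth cumulant appears, and it cannot be cancelled.

Several tools are borrowed. Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999), and we use the Hermite expansion as in Cai and Low (2011). Error-correcting codes were used to match moments by Victoir (2004) and Kuperberg (2006). Our Haar–Walsh construction is inspired by the spherical 7-designs of Sidelnikov (1999), which are built from quadratic forms over $\mathbb F_2$. The new step is to make such random vectors sparse in a prescribed library.

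Section 2 introduces the test statistics and Section 3 states the results. Section 4 applies them to the usual libraries, and Section 5 discusses their limits. The proofs are in the Appendix.

### 1.2 Regression model and libraries of bases

Let $N=2^n$. We observe
$$Y=\mu+\sigma Z,\qquad Z\sim\mathcal N(0,I_N),\tag{1.1}$$
where $\mu$ is the vector of values of the regression function and $\sigma>0$ is unknown. The null hypothesis is $\mu=0$.

A *tree dictionary* is a complete binary tree of depth $n$ with the following structure. A node $v$ at level $l$ carries a subspace $E_v\subset\mathbb R^N$ of dimension $|v|=N2^{-l}$, together with an orthonormal basis of $E_v$. The vectors of this basis are called *atoms*, and we write $\phi\in v$ for them. The space of a node is the orthogonal sum of the spaces of its two children.

Any set of nodes that meets each path from the root to a leaf exactly once gives an orthonormal basis of $\mathbb R^N$. These bases form the *library*. The *sparsity* of $x\in E_v$ is its smallest number of non-zero coefficients among the bases of $E_v$ obtained in this way from the subtree at $v$. Let $\Sigma_k$ be the set of vectors in $\mathbb R^N$ of sparsity at most $k$.

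Fix $\alpha\in(0,1/2)$. The *detectable energy* $\rho_N^2(k)$ is the infimum of the numbers $\rho^2$ for which some test has, for all $\sigma>0$, level $\alpha$ and power at least $1-\alpha$ on
$$\{\mu\in\Sigma_k:\ \|\mu\|^2\ge\rho^2\sigma^2\}.$$

The general lower bound uses one assumption, which is verified for the usual dictionaries in Section 4.

**Condition 1.** There are $C_0<\infty$ and $\lambda<1$, not depending on $N$, such that $|\langle\phi,\psi\rangle|\le C_0\lambda^m$ whenever the atoms $\phi$ and $\psi$ are $m$ levels apart.

We write $\epsilon=k/N$ and $y_\phi=\langle y,\phi\rangle$. Positive constants $c$ and $C$ may change from line to line. They may depend on $\alpha$, on the degree of the polynomials involved, and on the constants in Condition 1.

## 2 Scale-free test statistics

Let $F=\sum_\nu c_\nu y^\nu$ be a homogeneous polynomial on $\mathbb R^N$ of even degree $d\ge2$. Put $\|F\|^2=\sum_\nu\nu!\,c_\nu^2$. This norm is invariant under rotations.

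Let $\Delta$ be the Laplacian, and put $F^{[s]}=\exp(-s\Delta/2)F$. In any orthonormal coordinates, this operation replaces each power $x^r$ of a coordinate by the monic Hermite polynomial $H_r(x;s)$ for variance $s$. For example, $H_4(x;s)=x^4-6sx^2+3s^2$.

If $\sigma$ were known, $F^{[\sigma^2]}(Y)$ would estimate $F(\mu)$ without bias. As it is not, we use the orthogonal projection of $F$ on the harmonic polynomials (Dai and Xu, 2013, Chapter 1),
$$\mathcal HF(y)=\sum_{i=0}^{d/2}\frac{(-1)^i\,\|y\|^{2i}\,\Delta^iF(y)}{2^i\,i!\,\prod_{j=1}^i(N+2d-2-2j)}.$$
By the mean value property, $E\,\mathcal HF(Y)=\mathcal HF(\mu)$ for every $\sigma$. Moreover $E\{\mathcal HF(Z)^2\}=\|\mathcal HF\|^2\le\|F\|^2$.

The reciprocals of the products in this formula are the negative moments of a chi-squared variable. Hence, with $s=\|y\|^2/\chi^2_{N+2d-2}$,
$$\mathcal HF(y)=E\,F^{[s]}(y),\qquad E\,s^{d/2}\le(\|y\|^2/N)^{d/2}.\tag{2.1}$$
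Inequalities for Hermite polynomials therefore pass directly to $\mathcal HF$.

**Lemma 1.** *Let $B>0$ be an upper bound for $\|F\|$. There are constants $C_1$ and $C_2$, depending only on $d$ and $\alpha$, such that the test which rejects when*
$$|\mathcal HF(Y)|>C_1B\,(\|Y\|^2/N)^{d/2}$$
*has level $\alpha$ for every $\sigma$. Its power is at least $1-\alpha$ whenever*
$$\mathcal HF(\mu/\sigma)\ge C_2B\,(1+\tau)^{d/2},\qquad \tau=\|\mu\|^2/(N\sigma^2).$$

We apply the lemma to two families of polynomials. For integers $q\ge2$ and $0\le L\le n+1$, let
$$F_{q,L}(y)=\sum_{|v|<2^L}\ \sum_{\phi\in v}y_\phi^{2q},\qquad
G_L(y)=\sum_{|v|\ge2^L}\frac1{|v|}\Big\{\Big(\sum_{\phi\in v}y_\phi^4\Big)^2+\sum_{\phi\in v}y_\phi^8\Big\}.\tag{2.2}$$
The main statistic is $\mathcal HG_0$. Roughly speaking, it adds up the squared standardized kurtoses of all the nodes.

None of these statistics selects a basis. Each is computed from power sums over the nodes, in $O(N\log N)$ operations once the coefficients are available.

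## 3 Rates of detection

Below, $\epsilon_0>0$ and $A<\infty$ are absolute constants.

**Theorem 1.** *Suppose that Condition 1 holds, and fix $0<\epsilon\le\epsilon_0$. There is $c_\epsilon>0$ such that, for all large $N$,*
$$c_\epsilon N^{7/8}\le\rho_N^2(\lfloor\epsilon N\rfloor)\le CN^{7/8}.$$
*The upper bound is attained by the test based on $G_0$, which does not depend on $\epsilon$.*

This follows from parts (b) of the next two theorems, in which $\epsilon=k/N$ may vary with $N$.

**Theorem 2.** *Fix an integer $q\ge2$. For all large $N$ and every tree dictionary, the following bounds hold.*

*(a) If $(n+1)\epsilon^{q-1}\le c_q$, where $c_q>0$ depends only on $q$, then $\rho_N^2(k)\le Ck^{1-1/q}(nN^{1/2})^{1/q}$.*

*(b) If $\epsilon\le\epsilon_0$, then $\rho_N^2(k)\le CN^{7/8}$.*

*(c) If $\epsilon\le\epsilon_0$, then $\rho_N^2(k)\le C\{N^{5/6}+N^{7/8}\exp(-c\epsilon^{-2})\}$.*

**Theorem 3.** *Let $1\le k\le N/2$.*

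*(a) For every tree dictionary, $\rho_N^2(k)\ge c\min(k,\,k^{1/2}N^{1/4})$.*

*(b) Under Condition 1, $\rho_N^2(k)\ge N^{7/8}\exp(-C\epsilon^{-A})$.*

*(c) For the Haar–Walsh dictionary and $q\in\{3,4\}$,*
$$\rho_N^2(k)\ge N^{1-1/(2q)}\exp\{-C\epsilon^{-(q-2)}\log^2(1/\epsilon)\}.$$

Part (a) uses only one basis and is due to Carpentier and Verzelen (2019). We include it for completeness.

Say that a random vector in a Euclidean space is *Gaussian to order $r$* if all its joint moments of degree at most $r$ are those of a standard normal vector. The next result reduces the lower bounds to the construction of sparse vectors with this property.

**Proposition 1.** *Let $b\ge2$ be a power of two, and let $\Lambda\ge1$ and $q\ge2$. Suppose that each node of dimension $b$ carries a random vector $X\in E_v$ that is Gaussian to order $2q-1$, satisfies $E\|X\|^{4q}\le(\Lambda b)^{2q}$, and has expected sparsity at most $\epsilon b/2$. If $N\ge C\Lambda^2b/\epsilon$, then*
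$$\rho_N^2(k)\ge cN^{1-1/(2q)}/(\Lambda b).$$

The following construction is the core of the paper. It applies to any sufficiently large family of sufficiently incoherent bases.

**Proposition 2.** *There is an absolute constant $A_0$ with the following property. Let $0<\eta\le1/4$, $J=\lceil\eta^{-A_0}\rceil$ and $b\ge3$. Take $J$ orthonormal bases of $\mathbb R^b$, and let $\gamma$ be the largest absolute inner product between vectors from different bases. Suppose that $\gamma^2\log b\le J^{-4}$.*

*Then there is a random vector $X$, Gaussian to order seven and with $E\|X\|^{16}\le(Jb)^8$, whose smallest number of non-zero coefficients among the $J$ bases has expectation at most $4\eta b$.*

For the Haar filter, an algebraic construction gives an explicit and nearly optimal depth.

**Proposition 3.** *Let $q\in\{3,4\}$, let $s\ge3$ be an integer, and put $\log_2b=4s^22^{(q-2)s}$. A node of dimension $b$ in the Haar–Walsh dictionary carries a random vector $X$ that is Gaussian to order $2q-1$, satisfies $\|X\|^2\le8b$, and has expected sparsity at most $33\cdot2^{-s}b$.*

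## 4 Applications

### 4.1 Wavelet packets with an arbitrary finite filter

Let $h_0,h_1$ be a pair of orthonormal quadrature mirror filters whose supports have finite diameter $D\ge1$. We show that the periodized wavelet packet dictionary satisfies Condition 1. Theorem 1 therefore covers all the Daubechies and coiflet filters.

Define isometries of $\ell^2(\mathbb Z)$ by $(S_iu)(t)=\sum_jh_i(t-2j)u(j)$. If the support of $u$ has diameter at most $D$, then so does that of $S_i^*u$. On the other hand, a non-zero finitely supported vector in the range of $S_iS_j$ has support of diameter at least $3D$.

A unit vector $u$ with support of diameter at most $D$ therefore satisfies $\|S_j^*S_i^*u\|<1$. Up to translation by multiples of four, these vectors form a compact set. Hence $\|S_j^*S_i^*u\|\le\lambda^2$ for some $\lambda<1$.

By iteration, every matrix entry of $S_{i_1}\cdots S_{i_m}$ is at most $\lambda^{m-1}$ in absolute value. Periodization adds together at most $D$ such entries. Finally, atoms from two nodes are orthogonal unless one node is an ancestor of the other. Condition 1 follows.

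### 4.2 The three phases of the Haar–Walsh library

The Haar–Walsh dictionary is the wavelet packet dictionary of the Haar filter. Write $e=\lim_N\log\rho_N^2(k)/\log N$ for the exponent of the detectable energy.

**Corollary 1.** *(a) For any tree dictionaries and $k=\lfloor N^a\rfloor$ with $0<a<1$, we have $e=\min(a,\ a/2+1/4)$, as for a single basis.*

*(b) For the Haar–Walsh dictionary and $k=\lfloor N/(\log N)^\beta\rfloor$,*
$$e=\begin{cases}3/4,&\beta>1,\\ 5/6,&1/2<\beta<1,\\ 7/8,&0<\beta<1/2.\end{cases}$$

*(c) The first line of (b) holds for any tree dictionaries. Under Condition 1, $e=7/8$ for $0<\beta<1/A$.*

To obtain (a), compare Theorem 3(a) with Theorem 2(a), taking either $q=2$ or $q$ arbitrarily large. The three upper bounds in (b) come from $F_{2,n+1}$, $F_{3,n+1}$ and $G_0$, respectively. The matching lower bounds, and those in (c), come from Theorem 3. Running these three tests at level $\alpha/3$ attains all three exponents without knowledge of $k$.

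### 4.3 Local cosine bases and several dictionaries

In a local cosine dictionary with windows of fixed overlap, an atom from a node of dimension $p$ is supported on at most $2p$ points and is bounded by $Cp^{-1/2}$. Condition 1 therefore holds with $\lambda=2^{-1/2}$.

This tree stops at nodes of bounded dimension, but Theorem 1 still applies. For the upper bound, complete the tree arbitrarily. The proof of the lower bound uses only nodes of dimension at least $2^m$, where $m$ may be taken as large as we please.

Saito (1994) searches several dictionaries at once. For a fixed number $R$ of them, we run the tests for each at level $\alpha/R$. Theorem 1 then holds for the union as soon as one dictionary satisfies Condition 1. Corollary 1(b) holds as soon as the Haar–Walsh dictionary is included.

## 5 Discussion

The concern about best-basis testing is justified for signals with a small fixed proportion of non-zero coefficients. No choice of penalty or critical value can remove the loss, since the lower bounds hold for all tests. For much sparser signals the search does not change the exponent.

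The loss is asymptotic, and the constant $c_\epsilon$ is very small when $\epsilon$ is small. This cannot be avoided. Theorem 2(c) shows that the factor $\epsilon^{-2}\log^2(1/\epsilon)$ in Theorem 3(c), for $q=4$, is correct apart from the logarithm.

The ceiling $7/8$ is a property of trees. Given $q$ and $\epsilon$, split $\mathbb R^N$ into blocks of fixed dimension $b\ge2/\epsilon$. Let $X\in\mathbb R^b$ have independent coordinates drawn from the $q$-point Gauss–Hermite rule, and complete each of its finitely many directions to an orthonormal basis. Allow any of these bases in each block. The resulting library has only $O(N)$ atoms, yet the proof of Proposition 1 gives a detectable energy of order at least $N^{1-1/(2q)}$.

Some questions remain open. We have not found the exponent at the boundary values $\beta=1$ and $\beta=1/2$. For filters other than Haar's, we do not know where the transitions in $\beta$ occur. We have not treated $\epsilon>\epsilon_0$, and Gaussian errors are assumed throughout.

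## 6 Appendix: Proofs

### Proof of Lemma 1

The test is scale invariant, so take $\sigma=1$. Under the null hypothesis, $\|Y\|^2\ge cN$ with probability at least $1-\alpha/2$. The claim about the level then follows from Chebyshev's inequality.

For the power we use the inequality of Carbery and Wright (2001, Theorem 8). It states that a non-zero polynomial $p$ of degree at most $d$ in a Gaussian vector satisfies
$$\mathrm{pr}(|p|\le tE|p|)\le Cd\,t^{1/d}.$$
Since $E|\mathcal HF(Y)|\ge\mathcal HF(\mu)$, we have $|\mathcal HF(Y)|>c\,\mathcal HF(\mu)$ with probability at least $1-\alpha/2$. By Markov's inequality, $\|Y\|^2/N\le2(1+\tau)/\alpha$ with probability at least $1-\alpha/2$. For $C_2$ large, the test rejects when both events occur. □

### Proof of Theorem 2

The atoms of one level form an orthonormal basis. In these coordinates, $\sum_\phi y_\phi^{2q}$ has squared norm $(2q)!\,N$. If the nodes of the level have dimension $2^l$, then $\sum_v(\sum_{\phi\in v}y_\phi^4)^2$ has squared norm at most $8!\,N2^l$. The triangle inequality gives
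$$\|F_{q,L}\|\le CLN^{1/2},\qquad\|G_L\|\le C(N2^{-L})^{1/2}.\tag{6.1}$$

Take $\sigma=1$ and $\mu\in\Sigma_k$, with $\|\mu\|^2=N\tau$. Fix a basis of the library in which $\mu$ has at most $k$ non-zero coefficients. Call a node of this basis *small* if $|v|<2^L$, and *large* otherwise. One of the two classes carries at least half of the energy. Summing over the atoms of that class, Hölder's inequality gives, for every $r\ge2$,
$$\sum\mu_\phi^{2r}\ge2^{-r}N\tau^r\epsilon^{1-r}.\tag{6.2}$$

*The small nodes carry half of the energy.* We have $H_{2q}(x;s)\ge x^{2q}/2-Cs^q$, and $F_{q,L}$ involves $LN$ atoms. By (2.1) and (6.2),
$$\mathcal HF_{q,L}(\mu)\ge N\tau^q\big(2^{-q-1}\epsilon^{1-q}-CL\big).$$
Suppose that $L\epsilon^{q-1}\le c_q$, with $c_q$ small. By (6.1) and Lemma 1, the test based on $F_{q,L}$ has the required power when
$$\{\tau/(1+\tau)\}^q\ge CL\epsilon^{q-1}N^{-1/2}.\tag{6.3}$$

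*The large nodes carry half of the energy.* The operation $[s]$ turns the expression in braces in (2.2), evaluated at $\mu$, into
$$\Big\{\sum_{\phi\in v}H_4(\mu_\phi;s)\Big\}^2+\sum_{\phi\in v}\{2H_8(\mu_\phi;s)-H_4(\mu_\phi;s)^2\}.$$
The polynomial $2H_8-H_4^2$ is monic of degree eight, so it is at least $-Cs^4$. There are fewer than $2N$ nodes. The second terms therefore contribute at least $-CNs^4$ to $G_L^{[s]}(\mu)$.

Among the squares, keep only those from the large nodes of the chosen basis. The dimensions of these nodes sum to at most $N$. Using the Cauchy–Schwarz inequality and then $H_4(x;s)\ge x^4/2-15s^2$, we get
$$G_L^{[s]}(\mu)\ge\frac1N\Big\{\sum H_4(\mu_\phi;s)\Big\}^2-CNs^4\ge\frac1{8N}\Big(\sum\mu_\phi^4\Big)^2-C'Ns^4,$$
where the sums run over the atoms of those nodes. By (2.1) and (6.2),
$$\mathcal HG_L(\mu)\ge N\tau^4(\epsilon^{-2}/128-C'),$$
and $C'$ is absolute. For $\epsilon\le\epsilon_0$, the test based on $G_L$ thus has the required power when
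$$\{\tau/(1+\tau)\}^4\ge C\epsilon^2(N2^L)^{-1/2}.\tag{6.4}$$

The right sides of (6.3) and (6.4) are $O(N^{-1/2})$. For large $N$ we may therefore replace $\tau/(1+\tau)$ by $\tau$, after increasing $C$.

For (a), take $L=n+1$, so that all nodes are small. For (b), take $L=0$, so that all are large. For (c), take $q=3$ and $L=\min(n+1,\lfloor c_3\epsilon^{-2}\rfloor)$, and run both tests at level $\alpha/2$. □

### Proof of Proposition 1

Take the vectors $X_v$ independently on the $N/b$ nodes of dimension $b$. We compare the alternative $\mu=\tau^{1/2}\sum_vX_v$, $\sigma=1$, with the null distribution of variance $1+\tau$.

By Chebyshev's inequality,
$$\mathrm{pr}(\mu\notin\Sigma_k)\le2b/(\epsilon N),\qquad \mathrm{pr}(\|\mu\|^2<N\tau/2)\le4\Lambda^2b/N.$$
Both probabilities are small by assumption.

Now consider one block. Put $u=\tau/(1+\tau)$ and $w(x)=b+\|x\|^2$. Let $h_\nu$ be the orthonormal Hermite polynomials on $\mathbb R^b$. Mehler's formula gives
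$$\sum_\nu w^{-|\nu|}h_\nu(x)^2=(1-w^{-2})^{-b/2}\exp\{\|x\|^2/(w+1)\}\le4,\qquad w=w(x).\tag{6.5}$$

Let $\mathcal E$ be the event $\{uw(X)\le1\}$, and consider the law of $\tau^{1/2}X+Z$ given $\mathcal E$. Again by Mehler's formula, its chi-squared divergence from $\mathcal N(0,(1+\tau)I_b)$ is
$$\chi^2=\mathrm{pr}(\mathcal E)^{-2}\sum_{\nu\ne0}u^{|\nu|}\big[E\{h_\nu(X)1_{\mathcal E}\}\big]^2.$$

For $0<|\nu|<2q$ we have $Eh_\nu(X)=0$, so $1_{\mathcal E}$ may be replaced by $-1_{\mathcal E^c}$ in these terms. The sum is thus $\|EV\|^2$ for a random sequence $V$ with entries $\pm u^{|\nu|/2}h_\nu(X)$. On $\mathcal E$ only the entries with $|\nu|\ge2q$ are present, and off $\mathcal E$ only those with $0<|\nu|<2q$. In both cases (6.5) gives $\|V\|\le2\{uw(X)\}^q$. Hence
$$\chi^2\le4\,\mathrm{pr}(\mathcal E)^{-2}\big[E\{uw(X)\}^q\big]^2.\tag{6.6}$$

Put $\omega=(2\Lambda b\tau)^{2q}$, so that $E\{uw(X)\}^{2q}\le\omega$. Then $\mathrm{pr}(\mathcal E^c)\le\omega$, and $\chi^2\le16\omega$ if $\omega\le1/2$. By independence of the blocks, the total variation distance between the two laws of $Y$ is at most
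$$N\omega+\{\exp(16N\omega)-1\}^{1/2}.$$
Take $\tau=cN^{-1/(2q)}/(\Lambda b)$ with $c$ small. Then no test can have both error probabilities at most $\alpha$ at energy $N\tau/2$. □

### A lemma on prescribed cumulants

A *flattening* of a tensor is the matrix obtained by dividing its indices into two non-empty groups, one for the rows and one for the columns. Let $\|T\|_*$ be the largest operator norm of a flattening of $T$. This norm is at most the Hilbert–Schmidt norm, and symmetrization does not increase it.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $K_2,K_4,K_6$ be symmetric tensors on $\mathbb R^b$, of orders $2,4,6$, with $\|K_r\|_*\le c_0$. Then some symmetric random vector $X$ has covariance $I+K_2$, fourth and sixth cumulant tensors $K_4$ and $K_6$, and $E\|X\|^{16}\le(Cb)^8$, with $C$ absolute.*

The point is that $c_0$ does not depend on $b$. The proof uses a polynomial transformation of Cornish–Fisher type, and a bound for contracted tensors in the spirit of Mingo and Speicher (2012).

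*Proof.* Let $S\cdot T$ be a contraction of two tensors along one or more indices, in which each tensor keeps at least one index. We first show that
$$\|S\cdot T\|_*\le\|S\|_*\|T\|_*.\tag{6.7}$$
In any flattening of $S\cdot T$, one of the tensors, say $S$, has a row index while the other has a column index. Regard the contracted indices as columns of $S$ and rows of $T$. Up to reordering, the flattening is then $(S'\otimes I)(I\otimes T')$, where $S'$ and $T'$ are flattenings of $S$ and $T$. This proves (6.7).

For symmetric tensors $T=(T_2,T_4,T_6)$ and a standard normal vector $Z$, define
$$X_i=Z_i+\sum_{r=2,4,6}\frac1{r!}\sum_{j_2,\dots,j_r}(T_r)_{ij_2\dots j_r}\ {:}Z_{j_2}\cdots Z_{j_r}{:}\,,$$
where the colons denote the Wick product. This vector is odd in $Z$, so its law is symmetric.

The joint cumulant of Wick products is the sum, over connected pairings with no pair inside one product, of the products of the covariances (Peccati and Taqqu, 2011, Chapter 7). Apply this to the cumulant tensor of $X$ of order $r\in\{2,4,6\}$.

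The terms with no factor $T$ give $I$ if $r=2$, and zero otherwise. The terms with one factor give exactly $T_r$. Every other term is a connected contraction of between two and six of the tensors, each of which keeps its free index $i$. Merge adjacent tensors one pair at a time, contracting all their common indices. By (6.7), the norm of the term is at most the product of the norms of its factors.

The three cumulant tensors, less $(I,0,0)$, therefore equal $T+R(T)$. Here $R$ is a sum of a bounded number of multilinear terms, each of degree at least two and of norm at most one. On the ball $\max_r\|T_r\|_*\le t\le1$, the map $R$ is bounded by $Ct^2$ and has Lipschitz constant at most $Ct$.

For small $c_0$, the map $T\mapsto(K_2,K_4,K_6)-R(T)$ is thus a contraction of the ball of radius $2c_0$. Its fixed point gives the required cumulants. Each $X_i$ is a Gaussian polynomial of degree at most five and variance at most two, so hypercontractivity gives the moment bound. □

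### Proof of Proposition 2

We construct one sparse vector for each basis, show that the average of their cumulants is small, and cancel this average by Lemma 2.

In this proof $K$ denotes a quantity $\eta^{-C}$, where $C$ is absolute, may change from line to line, and does not depend on $A_0$. We take $A_0$ large enough for $J$ to exceed all the powers of $K$ that occur. Put $\delta^2=J^3\gamma^2$. The hypothesis and the inequality $\gamma^2\ge1/b$ give
$$\delta^2\le1/(J\log b),\qquad\gamma\le1/J,\qquad b\ge J^4.$$

*Step 1: nearly orthogonal subspaces.* Call $J$ subspaces *nearly orthogonal* if unit vectors from different ones have inner products at most $1/J$ in absolute value. Suppose that operators $M_l$ of norm at most $K$ have their ranges in such subspaces. Expanding $\|\sum_lM_lx\|^2$ gives
$$\Big\|\sum_{l=1}^JM_l\Big\|\le K(2J)^{1/2}.\tag{6.8}$$
The same bound holds if the condition is satisfied by the transposes.

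Write $\phi_{l1},\dots,\phi_{lb}$ for the $l$th basis. The spaces $\mathcal U_l=\mathrm{span}_j\,\phi_{lj}^{\otimes3}$ are nearly orthogonal. Indeed, for $l\ne l'$ the matrix with entries $\langle\phi_{li},\phi_{l'j}\rangle^3$ has absolute row and column sums at most $\gamma$. The same is then true of the spaces $\mathcal U_l\otimes(\mathbb R^b)^{\otimes r}$.

The spans of the tensor squares are not nearly orthogonal, since they all contain the identity matrix. We isolate the directions responsible. Let $Q_{ll'}$ be the matrix with entries $\langle\phi_{li},\phi_{l'j}\rangle^2$. Let $\Pi_l$ be the spectral projection of $\sum_{l'\ne l}Q_{ll'}Q_{ll'}^T$ for the eigenvalues above $J^{-2}$. The diagonal entries of this sum are at most $J\gamma^2$. Hence
$$(\Pi_l)_{jj}\le\delta^2,\qquad\|(I-\Pi_l)Q_{ll'}\|\le1/J\quad(l'\ne l).$$
Let $V_l$ be the isometry $e_j\mapsto\phi_{lj}^{\otimes2}$. Since $V_l^TV_{l'}=Q_{ll'}$, the ranges of the operators $V_l(I-\Pi_l)$ are nearly orthogonal.

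*Step 2: a sparse vector in each basis.* Fix $l$ and drop it from the notation. We choose the squared coefficients so that, in the directions of $\Pi$, they have the same covariance as for white noise. A small set $S$ of coordinates is reserved for this adjustment.

Let $I_S$ be the coordinate projection on $S$. There is a set $S$ with
$$|S|\le2\eta b,\qquad\Pi I_S\Pi\succeq(\eta/2)\Pi.$$
To see this, include each coordinate independently with probability $\eta$. The first property fails with probability at most $1/2$. For the second we use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite $p\times p$ matrices of norm at most $\delta^2$, with mean $\eta I$, has an eigenvalue below $\eta/2$ with probability at most $p\exp\{-\eta/(8\delta^2)\}$. On the range of $\Pi$, this probability is less than $1/2$.

Put $a=(1-\eta)/\eta$ and define
$$P=-\{1-(2/a)^{1/2}\}\,I_S\,\Pi(\Pi I_S\Pi)^{-1}\Pi,\qquad B=I+P,$$
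where the inverse is taken on the range of $\Pi$. Then $\Pi B=(2/a)^{1/2}\Pi$.

Call a matrix *diffuse* if its operator norm is at most $K$ and all its rows and columns have length at most $K\delta$. The matrix $P$ is diffuse. So are sums, products and entrywise products of diffuse matrices, and their products with diagonal matrices bounded by $K$.

Let $\zeta_1,\dots,\zeta_b$ be independent and centred. For $j\notin S$, let $\zeta_j$ take the values $-1$ and $a$. For $j\in S$, let it take the values $-1/2$ and $2a$. Each has variance $a$. Define
$$W_j=1+(B\zeta)_j,\qquad X^{(l)}=\sum_j\pm\{\max(W_j,0)\}^{1/2}\phi_j,$$
with independent uniform signs. The covariance matrix $\Gamma=aBB^T$ of $W$ satisfies
$$\Pi(\Gamma-2I)\Pi=0.\tag{6.9}$$

For $j\notin S$ we have $W_j=1+\zeta_j$, which vanishes with probability $1-\eta$. The expected number of non-zero coefficients of $X^{(l)}$ is therefore at most $3\eta b$. Also $\|X^{(l)}\|^2\le Kb$ and $|W_j|\le b$.

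A negative $W_j$ requires $|(P\zeta)_j|>1/2$. By Hoeffding's inequality,
$$\mathrm{pr}(\min_jW_j<0)\le2b\exp\{-1/(K\delta^2)\}\le b^{-24}.\tag{6.10}$$
Until Step 4 we ignore the truncation at zero. That is, we use the *formal* moments and cumulants defined by the generating function $E\prod_j\cosh(u_jW_j^{1/2})$, where $u_j=\langle u,\phi_j\rangle$. This is meaningful for either sign of $W_j$.

*Step 3: the average cumulants are small.* The formal covariance is $I$, and the odd cumulants vanish. From $\log\cosh z=z^2/2-z^4/12+z^6/45-\cdots$, the fourth and sixth cumulants are the forms
$$\kappa_4(u)=3\sum_{i,j}\Gamma_{ij}u_i^2u_j^2-2\sum_j(1+\Gamma_{jj})u_j^4,$$
$$\kappa_6(u)=15\sum_{h,i,j}D_{hij}u_h^2u_i^2u_j^2-30\sum_{i,j}(2\Gamma_{ij}+D_{ijj})u_i^2u_j^4+16\sum_jE(W_j^3)u_j^6.$$
Here $D=\sum_mE(\zeta_m^3)(Be_m)^{\otimes3}$ is the third cumulant tensor of $W$. We claim that, as symmetric tensors,
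$$\Big\|\frac1J\sum_l\kappa_r^{(l)}\Big\|_*\le K(J^{-1/2}+\delta),\qquad r=4,6.\tag{6.11}$$

We use an observation about tensors $\sum R_{ij}\phi_i^{\otimes p}\otimes\phi_j^{\otimes p'}$ with $R$ diffuse. If a flattening has copies of $\phi_j$ on both sides, it is block diagonal in $j$. Its norm is then at most the largest column length of $R$, and so at most $K\delta$. The same holds for $\phi_i$. In the remaining case the norm is $\|R\|\le K$.

Consider $\kappa_6$ first. Let $\Theta$ be the diagonal matrix with entries $E(\zeta_m^3)$, and let $\circ$ denote the entrywise product. The matrix $(D_{ijj})$ equals $B\Theta(B\circ B)^T$. Both it and $\Gamma$ are the sum of a diagonal matrix bounded by $K$ and a diffuse matrix. After expanding $B=I+P$ in $D$, we see that $\kappa_6$ is the symmetrization of a sum of a bounded number of tensors of three kinds.

(i) Tensors $\sum_jd_j\phi_j^{\otimes6}$ with $|d_j|\le K$. Every flattening has norm at most $K$, and has three copies of $\phi_j$ on one side. So (6.8) applies to the sum over $l$.

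(ii) Tensors $\sum R_{ij}\phi_i^{\otimes2}\otimes\phi_j^{\otimes4}$ with $R$ diffuse. Either the flattening has norm at most $K\delta$, or all four copies of $\phi_j$ lie on one side and (6.8) applies.

(iii) Tensors $\sum D'_{hij}\phi_h^{\otimes2}\otimes\phi_i^{\otimes2}\otimes\phi_j^{\otimes2}$, where
$$D'=\sum_m\Theta_{mm}\,B_1e_m\otimes B_2e_m\otimes B_3e_m,$$
each of $B_1,B_2,B_3$ is $I$ or $P$, and at least two are $P$. In a flattening of $D'$, the side with two factors contains a $P$. The map $e_m\mapsto Pe_m\otimes B_ie_m$ has Gram matrix $(P^TP)\circ(B_i^TB_i)$. By Schur's inequality, the norm of this matrix is at most $\max_m\|Pe_m\|^2\|B_i\|^2$. Thus $\|D'\|_*\le K\delta$. The tensor of order six is obtained from $D'$ by three contractions with $\sum_je_j\otimes\phi_j\otimes\phi_j$, which has norm one. By (6.7), its norm is also at most $K\delta$.

This proves (6.11) for $r=6$.

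For $r=4$, let $\Gamma'$ be the off-diagonal part of $\Gamma$, which is diffuse. Omitting the tensor product signs,
$$\kappa_4=\sum_j(\Gamma_{jj}-2)\,\phi_j\phi_j\phi_j\phi_j+\sum_{i,j}\Gamma'_{ij}\,(\phi_i\phi_i\phi_j\phi_j+\phi_i\phi_j\phi_i\phi_j+\phi_i\phi_j\phi_j\phi_i).$$
In a flattening with one index against three, (6.8) applies to the first sum, and the second has norm at most $K\delta$. A flattening with two indices against two equals $V(\Gamma-2I)V^T$, up to an error of norm at most $K\delta$. By (6.9),
$$\Gamma-2I=(I-\Pi)(\Gamma-2I)+\Pi(\Gamma-2I)(I-\Pi).$$
The ranges of the operators $V_l(I-\Pi_l)$ are nearly orthogonal, so (6.8) applies to both terms. This completes the proof of (6.11).

*Step 4: exact cancellation.* Let $X$ equal each $X^{(l)}$ with probability $(1-\eta)/J$, and equal a further symmetric vector $X^{(0)}$ with probability $\eta$. The requirement that $X$ be Gaussian to order seven prescribes the moment tensors of $X^{(0)}$ of orders $2,4,6$. We check that Lemma 2 provides such a vector.

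For symmetric laws with covariance $I$, the moments up to order seven are affine functions of $(\kappa_4,\kappa_6)$. Suppose first that the $X^{(l)}$ had their formal moments. The prescription for $X^{(0)}$ would then be covariance $I$ and cumulants
$$-\frac{1-\eta}{\eta J}\sum_l\kappa_r^{(l)},\qquad r=4,6.$$
By (6.11), these have norm at most $c_0/2$ when $A_0$ is large.

By (6.10) and the bound $|W_j|\le b$, the actual and formal moments of $X^{(l)}$ of degree at most six differ by at most $2b^{-21}$ in each entry. The prescribed moment tensors therefore change by at most $b^{-16}$ in Hilbert–Schmidt norm. Cumulants are fixed polynomials in the moment tensors, and those of orders two and four have Hilbert–Schmidt norms $O(b^{1/2})$ and $O(b)$. So the prescribed cumulants, including the covariance, change by $O(b^{-15})$. This is less than $c_0/2$, and Lemma 2 applies.

The mixture satisfies $E\|X\|^{16}\le(Jb)^8$. Its expected number of non-zero coefficients, in the best of the $J$ bases, is at most $3\eta b+\eta b$. □

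### Proof of Proposition 3

Put $m=2s2^{(q-2)s}$. Index the $b=2^{2ms}$ atoms of the node by $x=(x_1,\dots,x_{2m})$, with $x_l\in\mathbb F_2^s$, starting from the least significant bits. Up to order and signs, the coefficients $ls$ levels below the node are given by the Walsh transform in $x_1,\dots,x_l$.

We use two standard facts (MacWilliams and Sloane, 1977, Chapters 9 and 15).

First, let $f$ be a polynomial over $\mathbb F_2$ of degree at most two, whose alternating bilinear form has a kernel of dimension $d$. Then the Walsh transform of $(-1)^f$ is non-zero at a fraction $2^{-d}$ of the points.

Second, identify $\mathbb F_2^s$ with the field of order $2^s$, and choose $\theta\in\mathbb F_2$ and field elements $\theta_i$ uniformly at random. The dual BCH word
$$\xi(y)=\theta+\mathrm{Tr}\Big(\sum_{i=0}^{q-2}\theta_iy^{2i+1}\Big)\tag{6.12}$$
takes independent uniform values at any $2q-1$ distinct points. For $q\le4$ it has degree at most two over $\mathbb F_2$. It is affine with probability at least $2^{-(q-2)s}$.

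*The signs.* Define
$$f(x)=\sum_{l<l'}x_l^TB_{ll'}x_{l'}+\sum_l\{\xi_l(x_l)+p_l(x_l)\},$$
where the $B_{ll'}$ are uniform binary matrices, and all the $B_{ll'}$ and $\xi_l$ are independent. For odd $l$, let $\xi_l$ be a uniform polynomial of degree at most two, and let $p_l=0$. Such a $\xi_l$ also has $(2q-1)$-wise independent values. For even $l$, let $\xi_l$ have the law (6.12), and choose the quadratic polynomial $p_l$ as follows.

Let $M_l$ be the alternating matrix of $f$ in the variables $x_1,\dots,x_l$, and let $d_l=\dim\ker M_l$, with $d_0=0$. Write
$$M_l=\begin{pmatrix}M_{l-1}&B\\B^T&M'\end{pmatrix}.$$
The space $U$ of those $y$ for which $By$ lies in the range of $M_{l-1}$ has dimension at least $s-d_{l-1}$. Choose a linear map $z$ on $U$ with $M_{l-1}z(y)=By$.

The form $(y',y)\mapsto y'^TB^Tz(y)$ on $\mathbb F_2^s\times U$ equals $z(y')^TM_{l-1}z(y)$ on $U\times U$, where it is alternating. It therefore extends to an alternating form on $\mathbb F_2^s$. Let $p_l$ be a quadratic polynomial with this alternating form. It depends only on the matrices $B_{ij}$ with $j\le l$, and on $\xi_1,\dots,\xi_{l-1}$.

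If $\xi_l$ is affine, then $(z(y),y)\in\ker M_l$ for all $y\in U$. In that case
$$d_l\ge s-d_{l-1}.\tag{6.13}$$

*Independence.* Let $T$ be a non-empty set of at most $2q-1$ points. We show that $\sum_{x\in T}f(x)$ is uniform. Let $T_l$ be the set of values that $x_l$ takes an odd number of times on $T$.

If some $T_l$ is non-empty, take the last such $l$. The sum is then $\sum_{y\in T_l}\xi_l(y)$ plus a quantity independent of $\xi_l$, so it is uniform.

If all the $T_l$ are empty, only the terms with $B_{ll'}$ remain. Their sum is uniform unless $\sum_Tx_lx_{l'}^T=0$ for all $l<l'$. But then every polynomial of degree at most two would sum to zero on $T$. This contradicts the property of (6.12) for the field of order $b$.

*Sparsity.* Let $l$ be odd. Condition on the choices involving only the first $l-1$ blocks, and suppose that $d_{l-1}\le s$. A vector $(z,y)$ with $y\ne0$ lies in $\ker M_l$ with probability at most $2^{1-ls}$, since $By$ is uniform and $M'y$ is independent of it and uniform on $y^\perp$. A non-zero vector $(z,0)$ with $z\in\ker M_{l-1}$ does so with probability $2^{-s}$.

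The expected number of non-zero kernel vectors is thus at most three. Hence $d_l\le2$ with probability at least $1/2$. By (6.13), $d_{l+1}\ge s-2$ with conditional probability at least $2^{-(q-2)s-1}$. There are $m$ such pairs of steps, so
$$\mathrm{pr}(\max_ld_l<s-2)\le\exp(-m2^{-(q-2)s-1})=e^{-s}.$$

*The moduli.* Independently of $f$, let $j$ take the values $0,2,3$ with probabilities $11/21,\ 1/3,\ 1/7$. Then $E2^j=3$ and $E4^j=15$. Given $j$, let $\ell$ be a uniform affine map from $\mathbb F_2^{2ms}$ to $\mathbb F_2^j$. Define the coefficients of $X$ by
$$X(x)=2^{j/2}\,1\{\ell(x)=0\}\,(-1)^{f(x)}.$$
Clearly $\|X\|^2\le8b$.

A monomial in these coefficients of degree at most $2q-1$ has mean zero if it contains an odd power. Otherwise it is $\prod_{i=1}^pX(x^{(i)})^{2r_i}$, with distinct points $x^{(i)}$ and $\sum r_i\le3$. The values of $\ell$ at up to three distinct points are independent and uniform. The mean is therefore $E2^{j(\sum r_i-p)}$. This equals $1$, $3$ or $15$ according as the largest $r_i$ is $1$, $2$ or $3$, which is the Gaussian value.

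Finally, the indicator is a linear combination of at most eight characters. So $X$ is a combination of at most eight functions $(-1)^{f+\text{affine}}$, all with the same alternating form. Its sparsity is at most $8b\,2^{-\max_ld_l}$, and also at most $b$. The expected sparsity is therefore at most $(32\cdot2^{-s}+e^{-s})b$. □

### Proof of Theorem 3

Comparing the null distribution with a single alternative shows that $\rho_N^2(k)\ge c$ in all cases.

(a) We may suppose that $k$ is large. Follow the proof of Proposition 1 with $b=q=2$ and independent coordinates, equal to $\pm(2/\epsilon)^{1/2}$ with probability $\epsilon/4$ each and to zero otherwise. With high probability, the number of non-zero coordinates lies between $k/4$ and $k$.

Here $w(X)\le5/\epsilon$ and $Ew(X)^2\le20/\epsilon$. Take $\tau=c\min(\epsilon,\epsilon^{1/2}N^{-1/4})$. Then $\mathcal E$ is certain, and (6.6) gives $\chi^2\le1600c^4/N$. The result follows as before.

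(b) Put $\eta=\epsilon/8$, and let $J$ be as in Proposition 2. Take $m=\lceil C\log J\rceil$, with $C$ so large that $C_0^2\lambda^{2m}Jm\le J^{-4}$, and let $b=2^{Jm}$.

For a node of dimension $b$, consider the $J$ bases found $0,m,\dots,(J-1)m$ levels below it. By Condition 1, they satisfy the hypothesis of Proposition 2. Proposition 1 then applies with $\Lambda=J$. The bound follows because $\log(\Lambda^2b/\epsilon)\le C\epsilon^{-A}$, with $A=A_0+1$.

(c) Let $s$ be the least integer with $33\cdot2^{-s}\le\epsilon/2$. Apply Propositions 3 and 1, with $\Lambda=8$ and $\log b\le C\epsilon^{-(q-2)}\log^2(1/\epsilon)$.

In (b) and (c), Proposition 1 requires $N\ge C\Lambda^2b/\epsilon$. For smaller $N$, the stated bounds follow from $\rho_N^2(k)\ge c$ after enlarging the constant in the exponential. □
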